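# Security Allocation against Stealthy Injection Attacks: A Near-Linear-Time Approximation Scheme for Bounded Budgets, Gain and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender places at most $\beta$ monitors in a Laplacian network of $N$ scalar nodes, and an adversary injects energy-bounded stealthy signals at up to $\alpha$ nodes. The known exact allocation method is a mixed-integer semidefinite program with one matrix inequality per attack set. Its known lossless simplifications require a robustness condition. We show that no monitor can raise an alarm under that condition, and we give results that do not need it. They are stated in terms of a normalized gain $\rho$ and a condition number $\chi$ of the network. First, the exact problem is determined by a number of attack sets that depends only on $\alpha$, $\beta$ and $\rho$. Second, the worst-case disruption is given within a factor $1+\varepsilon$ by a semidefinite program of order $O(\alpha\sqrt\chi\log(2\alpha\rho\chi/\varepsilon))$. Third, for fixed $\alpha,\beta,\rho,\chi,\varepsilon$, a $(1+\varepsilon)$-optimal allocation is found with $O(|\mathcal E|\log N)$ arithmetic operations, where $\mathcal E$ is the edge set. The constant is exponential in $\alpha$ and $\beta$. Under the Exponential Time Hypothesis, neither the tolerance $\varepsilon$ nor the dependence on $\rho$ can be removed.

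## I. Introduction

An attack on a large networked control system can degrade performance while keeping every measured signal below its alarm threshold. An operator with few sensors must therefore decide where they limit such attacks most. The output-to-output gain [6] measures the damage that remains possible for a given placement.

Nguyen, Anand and Teixeira [1] formulate this decision as a Stackelberg game and solve it by a mixed-integer semidefinite program (SDP) [1, Thm. 1]. The program has $N$ binary variables, and an $N\times N$ matrix variable for each of the $\binom N\alpha$ attack sets. Under a robustness condition, the matrix variables can be taken diagonal [1, Thm. 2, Cor. 2]. For a variant of the model, the same authors later use this condition to obtain an assessment SDP whose size is independent of $N$ [2, Thm. 1]. When the condition fails, their reduced programs give only upper and lower bounds [2, Rem. 2]. The diagonal program of [3, Thm. 15] is also an upper bound. The fast placement rules in [2], [4] are centrality heuristics.

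Two issues remain. The robustness condition implies that the monitors are inactive (Corollary 1), and with active monitors the diagonal and zero-frequency bounds can both be off by arbitrarily large factors (Section V-A). Moreover, even a cheap assessment leaves about $N^{\alpha+\beta}$ pairs of monitor sets and attack sets to compare.

We address both issues for the model of [1]. The parameters $\rho$ and $\chi$, defined in (4), are finite for every network and enter only the complexity bounds. No symmetry or degree bound is assumed. Our contributions are the following.

- Each attack type is represented exactly by at most $\binom{r+\beta}{\beta}$ attack sets, where $r<\alpha\rho$ is the largest number of nodes that one attack set can alarm. This bound is attained for all $r\ge2$ (Theorem 1).
- The worst-case disruption is computed within any factor $1+\varepsilon$ by an SDP whose order depends only on $\alpha,\rho,\chi,\varepsilon$ (Theorem 2).
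- Our main result is a deterministic $(1+\varepsilon)$-approximation of the whole allocation problem that respects the sensor budget. For fixed $\alpha,\beta,\rho,\chi,\varepsilon$, it takes near-linear time in real arithmetic, and neither the number nor the size of its SDPs depends on $N$ (Theorem 3).
- Under the Exponential Time Hypothesis (ETH), the exponents in this running time have the optimal order in $\alpha$ and $\beta$ (Theorem 4).

The proofs build on several known ideas: the role of the static gain in positive systems [7], bounded search trees and representative families [8], [9], Laguerre approximation [10], the superposition of widely delayed signals [11], rounded matrix products [12], and fixed-cardinality optimization on graphs of bounded degree [13]. The relevance of dominating sets to monitor placement was observed in [5].

Section II states the problems. Section III treats the exact problem and Section IV the approximation scheme. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

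**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector, the spectral norm of a matrix, or the $\mathcal L_2[0,\infty)$ norm of a signal. For matrices, $\le$ and $|\cdot|$ are entrywise, and $\preceq$ is the semidefinite order. The vector $\mathbf 1_{\mathcal A}$ is the indicator of $\mathcal A$, and the matrix $B_{\mathcal A}$ has the columns $e_a$, $a\in\mathcal A$. An *operation* is an exact real arithmetic operation, comparison or square root. Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

## II. Problem Formulation

This section recalls the model of [1] and introduces the two parameters.

### A. Networked control systems under attacks

Consider a strongly connected digraph with node set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and edge set $\mathcal E$, so that $|\mathcal E|\ge N$. Let $A\ge0$ be its adjacency matrix and $\theta_i>0$ its self-loop gains. Put $L=\operatorname{diag}(\theta)+\operatorname{diag}(A\mathbf 1)-A$. An attack on $\mathcal A\subseteq\mathcal V$ produces

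$$\dot x=-Lx+B_{\mathcal A}\zeta,\qquad x(0)=0,\qquad p=Wx,\tag{1}$$

where $W=\operatorname{diag}(w_i)$ and $w_i>0$. The attack is *admissible* if $\|\zeta_a\|^2\le E$ for all $a\in\mathcal A$, where $E>0$ is given. It is *stealthy* for a monitor set $\mathcal M$ if $\|x_m\|^2\le\delta_m$ for all $m\in\mathcal M$, where the thresholds $\delta_m>0$ are given.

### B. Adversary model

The worst-case disruption, and the payoff of an adversary with $\alpha_k$ nodes, are

$$V(\mathcal M,\mathcal A)=\sup\{\|p\|^2:\ \zeta\text{ admissible and stealthy}\},\qquad Q(\mathcal M|\alpha_k)=\max_{|\mathcal A|=\alpha_k}V(\mathcal M,\mathcal A).\tag{2}$$

This is [1, (16)–(17)] on the infinite horizon. The terminal condition $x(\infty)=0$ imposed there holds automatically, because $x,\dot x\in\mathcal L_2$. All our proofs start from (2), and none uses a storage-function representation of it. Note that $V$ is nonincreasing in $\mathcal M$ and nondecreasing in $\mathcal A$.

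### C. Defender model

There are $n_a$ distinct attack types $\alpha_k\in\{1,\dots,N\}$ with probabilities $\phi_k$. Let $\alpha=\max_k\alpha_k$, so that $n_a\le\alpha$. Given sensor costs $\kappa_m>0$ and an integer budget $\beta\ge1$, the defender solves

$$R=\min_{|\mathcal M|\le\beta}U(\mathcal M),\qquad U(\mathcal M)=\sum_{m\in\mathcal M}\kappa_m+\sum_k\phi_kQ(\mathcal M|\alpha_k).\tag{3}$$

### D. Size-independent security allocation

Let $d=\max_iL_{ii}$, and let $\rho,\chi\ge1$ be any numbers such that

$$\rho\ge\frac{E\,\|WL^{-1}\|^2}{\min_iw_i^2\delta_i},\qquad \chi\ge d\,\|WL^{-1}W^{-1}\|.\tag{4}$$

For example, if the graph is undirected or weight-balanced, then $L+L^\top\succeq2\theta_{\min}I$ and hence $\|L^{-1}\|\le1/\theta_{\min}$. Both parameters are then bounded by node data alone, whatever the value of $N$.

**Problem 1 (Optimal allocation).** Solve (3) exactly while examining a number of monitor sets that depends only on $\alpha,\beta,\rho$.

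**Problem 2 (Scalable algorithm).** For fixed $\alpha,\beta,\rho,\chi,\varepsilon$, solve (3) within a factor $1+\varepsilon$ in time nearly linear in $|\mathcal E|$.

## III. Optimal Security Allocation

We first show that each attack set can alarm only a few nodes, and then use this fact to solve Problem 1.

### A. Worst-case disruption and alarm sets

Scaling $W^2$ and $\kappa$ by a common factor scales $U$ and leaves (4) unchanged. Except in Section V and Appendix A.5, we therefore assume $\min_iw_i^2\delta_i=1$. With $u=\zeta/\sqrt E$, the constraints in (2) become

$$\|u_a\|\le1,\qquad\|p_m\|\le b_m:=w_m\sqrt{\delta_m},\qquad\text{where } b_m\ge1 .$$

Put $D=\sqrt E\,W$ and $\Pi=I-WLW^{-1}/d\ge0$. The matrix $\Pi$ is similar to $I-L/d$, which is nonnegative with row sums below one. Hence, for $\operatorname{Re}s\ge0$, the transfer matrix from $B_{\mathcal A}u$ to $p$ is

$$H(s)=\sqrt E\,W(sI+L)^{-1}=\sum_{j\ge0}\frac{d^j}{(s+d)^{j+1}}\,\Pi^jD.\tag{5}$$

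Write $H=H(0)\ge0$, $K=H^\top H$ and $h(\mathcal A)=H\mathbf 1_{\mathcal A}$. Then $\|K\|=\|H\|^2\le\rho$. Define the *alarm set* of $\mathcal A$ and its largest size by

$$\mathcal S(\mathcal A)=\{i:\ h_i(\mathcal A)>b_i\}=\{i:\ E\,(L^{-1}\mathbf 1_{\mathcal A})_i^2>\delta_i\},\qquad r=\max_{|\mathcal A|\le\alpha}|\mathcal S(\mathcal A)|.$$

**Lemma 1 (Alarm sets).** Let $\mathcal A\neq\emptyset$.

(a) Every admissible attack satisfies $\|p_i\|\le h_i(\mathcal A)$ for all $i$. For the *static attack*, defined by $u_a=T^{-1/2}$ on $[0,T]$ and $u_a=0$ afterwards, $\|p_i\|\to h_i(\mathcal A)$ as $T\to\infty$.

(b) $\min\{1,\|h(\mathcal A)\|^2\}\le V(\mathcal M,\mathcal A)\le V(\emptyset,\mathcal A)=\|h(\mathcal A)\|^2$.

(c) $V(\mathcal M,\mathcal A)=V(\mathcal M\cap\mathcal S(\mathcal A),\mathcal A)$. Consequently,

$$\mathcal M'\cap\mathcal S(\mathcal A)\subseteq\mathcal M\quad\Longrightarrow\quad V(\mathcal M',\mathcal A)\ge V(\mathcal M,\mathcal A).\tag{6}$$

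(d) $|\mathcal S(\mathcal A)|<\|h(\mathcal A)\|^2\le\rho|\mathcal A|$. In particular, $r<\alpha\rho$.

*Proof.* By (5), $|H(\mathrm i\omega)|\le H$. Plancherel's theorem and the triangle inequality give the bound in (a). The energy spectrum of the static attack is a Fejér kernel, which concentrates at $\omega=0$. This gives the limit.

The static attack scaled by $\min\{1,1/\|h(\mathcal A)\|\}$ has $\|p_m\|\le1\le b_m$ at every node. Together with (a), this proves (b). By (a), constraints at nodes outside $\mathcal S(\mathcal A)$ are redundant, which proves (c). Finally, $h(\mathcal A)\ne0$ and $h_i(\mathcal A)>1$ on $\mathcal S(\mathcal A)$, which proves (d). ∎

**Corollary 1 (Inactive monitors).** Suppose that the robustness condition [1, (31)] holds, that is,

$$V(\emptyset,\mathcal A)\le\min_iw_i^2\cdot\min_{m\in\mathcal M}\delta_m.\tag{7}$$

Then no admissible attack on $\mathcal A$ raises an alarm in $\mathcal M$, and $V(\mathcal M,\mathcal A)=E\|WL^{-1}\mathbf 1_{\mathcal A}\|^2$. If (7) holds for all nonempty $\mathcal M$ and all $\mathcal A$ occurring in (3), then the unique optimal monitor set is empty.

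*Proof.* For $m\in\mathcal M$, we have $w_m^2\|x_m\|^2\le\|p\|^2\le V(\emptyset,\mathcal A)\le w_m^2\delta_m$. The rest follows from Lemma 1(b) and $\kappa_m>0$. ∎

The same chain of inequalities applies to condition (22) of [2].

### B. Solution to Problem 1

Let $\gamma\ge1$. A *$\gamma$-response* of type $k$ to $\mathcal M$ consists of a set $\mathcal A_k$ with $1\le|\mathcal A_k|\le\alpha_k$, a set $\mathcal S_k\supseteq\mathcal S(\mathcal A_k)$, and a number $q_k$ such that

$$Q(\mathcal M|\alpha_k)/\gamma\le q_k\le V(\mathcal M,\mathcal A_k).$$

The response is *exact* if $\gamma=1$ and $\mathcal S_k=\mathcal S(\mathcal A_k)$.

**Algorithm 1.** Visit the empty set. To visit a set $\mathcal M$:

1. Obtain a $\gamma$-response of each type, and record $\hat U(\mathcal M)=\sum_{m\in\mathcal M}\kappa_m+\sum_k\phi_kq_k$.
2. If $|\mathcal M|<\beta$, visit $\mathcal M\cup\{m\}$ for each $m\in\bigcup_k\mathcal S_k\setminus\mathcal M$, unless that set was visited before.

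Return a visited set $\hat{\mathcal M}$ with the least value of $\hat U$.

**Lemma 2 (Search).** Algorithm 1 returns a set with $|\hat{\mathcal M}|\le\beta$ and $U(\hat{\mathcal M})\le\gamma R$.

*Proof.* Let $\mathcal M^\star$ be optimal, and let $\mathcal M$ be maximal among its visited subsets. The responses at $\mathcal M$ satisfy $\mathcal M^\star\cap\mathcal S_k\subseteq\mathcal M$ for all $k$. Otherwise $|\mathcal M|<\beta$, and step 2 would visit a larger subset of $\mathcal M^\star$. By (6),

$$q_k\le V(\mathcal M,\mathcal A_k)\le V(\mathcal M^\star,\mathcal A_k)\le Q(\mathcal M^\star|\alpha_k).$$

Thus $\hat U(\mathcal M)\le R$, and $U(\hat{\mathcal M})\le\gamma\hat U(\hat{\mathcal M})\le\gamma R$. ∎

**Theorem 1 (Optimal security allocation).** For every instance of (3), the following hold.

(i) For each type $k$, there is a family $\mathcal F_k$ of at most $\binom{r+\beta}{\beta}$ attack sets of size $\alpha_k$ such that

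$$Q(\mathcal M|\alpha_k)=\max_{\mathcal A\in\mathcal F_k}V(\mathcal M,\mathcal A)\quad\text{whenever }|\mathcal M|\le\beta.\tag{8}$$

Every optimal monitor set lies in the union of the alarm sets of these attack sets.

(ii) For all $r\ge2$ and $\beta\ge1$, some instance with these values requires $\binom{r+\beta}{\beta}$ attack sets in (8).

(iii) With exact responses, Algorithm 1 returns an optimal set after at most $1+n_ar+\dots+(n_ar)^\beta$ visits.

The proof is in Appendix A.1.

**Remark 1.** If (7) holds throughout, then $r=0$. The scalable regime of [1] is thus contained in the case of Theorem 1 with one attack set per type and one visit. For general $r$, an exact response can be found by enumerating attack sets. The next section avoids this enumeration at the price of a factor $1+\varepsilon$.

## IV. Scalable Allocation Algorithm

We construct responses in three steps. We reduce a single assessment to a small SDP (Theorem 2), find the pairs of attack nodes that interact appreciably (Lemma 3), and extract a short list of attack sets (Lemma 4).

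### A. Assessment with active monitors

Let $0<\varepsilon\le1$, and set

$$\eta=\frac\varepsilon{16},\qquad\nu=\sqrt{\alpha\rho},\qquad\mu=\frac d{2\chi},\qquad\lambda=\sqrt{\mu(2d-\mu)},$$

$$J=\Big\lceil2\chi\ln\frac{4\nu}\eta\Big\rceil,\qquad n=\Big\lceil\sqrt\chi\,\ln\frac{4\nu\sqrt\chi}\eta\Big\rceil .$$

Let $H^J(s)$ be the sum of the terms $j<J$ in (5). Let $F_0,F_1,\dots$ be the Taylor coefficients of $z\mapsto H^J\big(\lambda\frac{1+z}{1-z}\big)$ at $z=0$, and put $\Phi=[F_0B_{\mathcal A},\dots,F_nB_{\mathcal A}]$.

Consider real symmetric matrices $X$ indexed by $\{0,\dots,n\}\times\mathcal A$. Such a matrix is *block Toeplitz* if $X_{(k,a),(l,b)}$ depends on $k$ and $l$ only through $k-l$. Define

$$\begin{aligned}\tilde V=\max_X\ &\operatorname{tr}(\Phi^\top\Phi X)\\ \text{s.t. }\ &X\succeq0\text{ is block Toeplitz},\\ &X_{(0,a),(0,a)}\le1\quad(a\in\mathcal A),\\ &(\Phi X\Phi^\top)_{mm}\le b_m^2\quad(m\in\mathcal M).\end{aligned}\tag{9}$$

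**Theorem 2 (Scalable assessment).** Let $\rho,\chi$ satisfy (4). For every $\mathcal M$ and every $\mathcal A$ with $1\le|\mathcal A|\le\alpha$, the number $q=\tilde V/(1+2\eta)^2$ satisfies

$$q\le V(\mathcal M,\mathcal A)\le(1+\varepsilon)\,q.\tag{10}$$

The SDP (9) has at most $\alpha^2(n+1)$ variables and one matrix inequality of order at most $\alpha(n+1)$. Its data are computed with $O(\alpha^2Jn|\mathcal E|)$ operations. A number satisfying (10) is then found with a number of operations polynomial in $\alpha$, $|\mathcal M|$ and $n$.

The proof is in Appendix A.2.

### B. A short list of attack sets

**Lemma 3 (Sparse interactions).** Let $0<\xi\le1$, $J'=\lceil2\chi\ln(16\rho/\xi)\rceil$ and $\hat H=H^{J'}(0)$. Then $0\le\hat H\le H$ and $\|H-\hat H\|\le\xi$. Moreover, $(2\chi\rho/\xi)^{O(1)}|\mathcal E|\log N$ operations suffice to compute a symmetric matrix $\hat K\ge0$ that has at most $\Delta=4\rho^2/\xi^2$ nonzero entries per row and satisfies

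$$0\le K_{ab}-\hat K_{ab}\le\xi\quad\text{for all }a,b.$$

The proof is in Appendix A.3.

Let $\Gamma$ be the graph that joins distinct nodes $a,b$ when $\hat K_{ab}>0$. Its degrees are at most $\Delta$, even if the network has nodes of large degree. A *cluster* is a nonempty set $\mathcal C$ of at most $\alpha$ nodes that is connected in $\Gamma$. Its *score* is $f(\mathcal C)=\mathbf 1_{\mathcal C}^\top\hat K\mathbf 1_{\mathcal C}$. Given $\mathcal M$ with $|\mathcal M|\le\beta$, proceed as follows.

1. Put $\mathcal N=\{a:\hat H_{ma}>\xi\text{ for some }m\in\mathcal M\}$. Call a cluster *free* if it is disjoint from $\mathcal N$.
2. For each size $j\le\alpha$, scan the free clusters of size $j$ in order of nonincreasing score. Keep a cluster if it is disjoint from those of size $j$ already kept. Stop when $\alpha$ clusters are kept or the list ends.
3. Let $\mathcal P$ be the union of $\mathcal N$ and all kept clusters. A *candidate* of type $k$ is a set of $\alpha_k$ nodes such that every component of the subgraph it induces in $\Gamma$ meets $\mathcal P$.

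**Lemma 4 (Candidates).** There are at most $(\beta\rho/\xi^2+\alpha^3+\alpha\Delta)^\alpha$ candidates of type $k$. One of them, $\mathcal A$, satisfies

$$(1+4\alpha\xi)^2\,V(\mathcal M,\mathcal A)\ge Q(\mathcal M|\alpha_k)-\alpha^2\xi.\tag{11}$$

*Proof.* The rows of $\hat H$ have norm at most $\sqrt\rho$, so $|\mathcal P|\le\beta\rho/\xi^2+\alpha^3$. A candidate can be ordered so that each node lies in $\mathcal P$ or is adjacent to an earlier node. This gives the count, and also a way to list the candidates.

*Decomposition.* Let $\mathcal A^\star$ attain $Q(\mathcal M|\alpha_k)$. Let $\mathcal A_0$ be the union of its $\Gamma$-components that meet $\mathcal N$. The other components $\mathcal C_1,\dots,\mathcal C_\ell$ are free clusters. Denote their union by $\mathcal B^\star$.

Take an admissible stealthy attack on $\mathcal A^\star$ with output $p$. Let $u^0$ be its restriction to $\mathcal A_0$, with output $p^0$. By Lemma 1(a), and because $\hat K$ vanishes between different components,

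$$\|p\|^2\le\|p^0\|^2+2h(\mathcal A_0)^\top h(\mathcal B^\star)+\|h(\mathcal B^\star)\|^2\le\|p^0\|^2+\sum_if(\mathcal C_i)+\alpha^2\xi.\tag{12}$$

For $m\in\mathcal M$ and $a\notin\mathcal N$, we have $H_{ma}\le2\xi$. Hence $\|p^0_m\|\le b_m+2\alpha\xi$.

*Exchange.* Suppose that $\mathcal C_i$ is disjoint from $\mathcal P$. The scan must have stopped before reaching it, since it would otherwise have been kept. So there are $\alpha$ disjoint kept clusters of the same size, each with score at least $f(\mathcal C_i)$. One of them avoids the at most $\alpha-1$ other nodes of the current attack set. Replace $\mathcal C_i$ by that cluster.

Repeating this step gives disjoint free clusters that all meet $\mathcal P$ and avoid $\mathcal A_0$. Let $\mathcal B$ be their union. Then $\mathcal A=\mathcal A_0\cup\mathcal B$ is a candidate, and it does not depend on the attack signal. Since $K\ge\hat K\ge0$,

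$$\|h(\mathcal B)\|^2\ge\sum_if(\mathcal C_i),$$

where the sum is over the original clusters.

*Recombination.* Apply $u^0$ on $\mathcal A_0$ and a delayed static attack on $\mathcal B$. Each monitored output then has norm at most $b_m+4\alpha\xi$. Since $b_m\ge1$, dividing the attack by $1+4\alpha\xi$ makes it stealthy. As the delay grows, the inner product of the two outputs tends to zero. Letting the duration $T$ grow next, we obtain

$$(1+4\alpha\xi)^2V(\mathcal M,\mathcal A)\ge\|p^0\|^2+\|h(\mathcal B)\|^2\ge\|p\|^2-\alpha^2\xi,$$

where the last step uses (12). Taking the supremum over attacks on $\mathcal A^\star$ proves (11). ∎

### C. Solution to Problem 2

**Theorem 3 (Scalable security allocation).** There is a deterministic algorithm that takes an instance of (3), numbers $\rho,\chi\ge1$ satisfying (4), and $0<\varepsilon\le1$, and returns a set $\hat{\mathcal M}$ with

$$|\hat{\mathcal M}|\le\beta,\qquad U(\hat{\mathcal M})\le(1+\varepsilon)R.$$

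It solves at most

$$\Lambda=(4\alpha^2\rho)^\beta\,(2\alpha\beta\rho/\varepsilon)^{O(\alpha)}$$

SDPs of the form (9), each of order $O(\alpha\sqrt\chi\log(2\alpha\rho\chi/\varepsilon))$. Including these SDPs, it uses at most $\Lambda\,\chi^{O(1)}|\mathcal E|\log N$ operations.

The proof is in Appendix A.4. The next theorem concerns rational inputs in the Turing model.

**Theorem 4 (Limits of scalability).** Assume ETH, and let $g$ be any computable function. The following hold even for undirected networks with $W=I$, $\chi=2$ and a single attack type.

(i) For $\alpha=1$, no algorithm finds a feasible set of cost at most $2R$ in time $g(\beta)(N\rho)^{o(\beta)}$.

(ii) For $\beta=1$ and $\rho=6$, no algorithm finds a feasible set of cost at most $(1+\varepsilon)R$, with $\varepsilon$ part of the input, in time $g(\alpha)(N/\varepsilon)^{o(\alpha)}$. In particular, no exact algorithm runs in time $g(\alpha)N^{o(\alpha)}$.

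The proof is in Appendix A.5.

**Remark 2 (Scope).** Theorem 3 is correct for every network, but it is near-linear only when its parameters are bounded. The constant $\Lambda$ is large, and we make no claim about practical running times. Theorem 4 accounts for the factors $\rho^\beta$ and $\varepsilon^{-O(\alpha)}$. It does not show that the polynomial dependence on $\chi$ is needed.

## V. Examples

The examples are analytic and share one construction. Take a connected simple graph on $N\ge2$ nodes with $0$–$1$ adjacency matrix $\bar A$, and let $0<t\le1/(8N)$. Give every edge the weight $t$, and put $\theta_i=1-t\deg(i)$ and $E=1$. Then

$$L=I-t\bar A,\qquad d=1,\qquad\|L^{-1}-I\|\le1/7.\tag{13}$$

The matrix $L^{-1}-I$ is nonnegative with row sums at most $1/7$. In particular, a node with $\delta_i=4$ lies in no alarm set.

**Lemma 5 (Weak coupling).** In (13), let $t\le(32N^2)^{-2}$ and $W\le I$. A node $m$ with $\delta_m=t^3$ lies in $\mathcal S(\{a\})$ if and only if it equals $a$ or is adjacent to $a$. In that case, $V(\{m\},\{a\})\le8\sqrt t\le1/16$.

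*Proof.* Put $y=|1+\mathrm i\omega|^{-1}$ and

$$G=(\mathrm i\omega I+L)^{-1}=\sum_{j\ge0}t^j\bar A^j(1+\mathrm i\omega)^{-j-1}.$$

Then $\|Ge_a\|\le2y$, and the terms $j\ge2$ have total norm at most $2t^2N^2y^3$.

If $m$ is neither $a$ nor a neighbor of $a$, then $(L^{-1})_{ma}^2\le4t^4N^4\le t^3$. Otherwise $(L^{-1})_{ma}^2\ge t^2>t^3$, and $|G_{ma}|\ge ty^2/2$ at all frequencies.

In the second case, let $\varphi$ be the energy spectrum of an admissible stealthy attack. This measure has mass at most one, and stealthiness gives $\int y^4d\varphi\le4t$. By Cauchy–Schwarz, $\|p\|^2\le4\int y^2d\varphi\le8\sqrt t$. ∎

### A. Diagonal and zero-frequency bounds with an active monitor

Take $N=2$, $W=I$, $\mathcal A=\{1\}$, $\mathcal M=\{2\}$, $\delta_2=t^3$ and $t\le128^{-2}$. Here $|G_{21}|\le2ty^2$ and $|G_{11}|^2\ge y^2/2$. Unit-energy attacks concentrated near the frequency with $y^2=\sqrt t/4$ are therefore stealthy. Together with Lemma 5, this gives

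$$\sqrt t/8\le V(\mathcal M,\mathcal A)\le8\sqrt t .$$

At zero frequency $x_2=tx_1$, so restricting attacks to that frequency gives a value of at most $t+t^3$. The SDP [1, (26)] minimizes $\gamma\delta_2+\psi$ over nonnegative multipliers, subject to

$$\begin{bmatrix}-L^\top P-PL+I-\gamma e_2e_2^\top&Pe_1\\ e_1^\top P&-\psi\end{bmatrix}\preceq0.$$

For diagonal $P$, testing with the vector $(e_1,1)$ gives $\psi\ge1$, so the value is at least one. As $t\to0$, both simplifications are thus wrong by a factor of order at least $t^{-1/2}$. Theorem 2 applies with $\chi=2$ and $\rho=2t^{-3}$, and reaches accuracy $1+\varepsilon$ with an SDP of order $O(\log(1/(t\varepsilon)))$.

### B. Sharpness of the number of attack sets

Let $r\ge2$ and $\alpha=1$. Take $r+\beta$ *hubs* with $w_i=1/2$ and $\delta_i=t^3$. For each set $\mathcal D$ of $r$ hubs, add a node $a_{\mathcal D}$ adjacent exactly to $\mathcal D$, with weight $1$ and threshold $4$. This graph is connected. Use (13) with $t=(32N^2)^{-2}$.

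By Lemma 5, $\mathcal S(\{a_{\mathcal D}\})=\mathcal D$, and the alarm set of a hub is that hub alone. The largest alarm set therefore has size $r$.

Now monitor the $\beta$ hubs outside $\mathcal D$. Attacking $a_{\mathcal D}$ yields a disruption of at least $1$. Attacking any other $a_{\mathcal D'}$ yields at most $1/16$, because $\mathcal D'$ contains a monitor. Attacking a hub yields at most $(1/2+1/7)^2<1$. Hence every family satisfying (8) contains all $\binom{r+\beta}{\beta}$ sets $\{a_{\mathcal D}\}$.

## VI. Conclusion

Scalable security allocation does not need a condition that makes the monitors inactive. For bounded budgets and gain, a bounded number of attack sets determines the exact problem. If the conditioning is also bounded, a $(1+\varepsilon)$-optimal allocation can be computed in near-linear time for every fixed $\varepsilon$. Under ETH, the exact problem admits no such bound. It remains open whether near-linear time is possible with only polylogarithmic dependence on $\chi$.

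## Appendix

### A.1. Proof of Theorem 1

We use the skew set-pair inequality [9]. Suppose that the pairs $(\mathcal D_i,\mathcal M_i)$, $i=1,\dots,\ell$, satisfy $|\mathcal D_i|\le r$, $|\mathcal M_i|\le\beta$, $\mathcal D_i\cap\mathcal M_i=\emptyset$, and $\mathcal D_i\cap\mathcal M_j\ne\emptyset$ for $i<j$. Then $\ell\le\binom{r+\beta}{\beta}$.

Let $\mathcal F_k=\{\mathcal A_1,\dots,\mathcal A_\ell\}$ be an inclusion-minimal family satisfying (8). By minimality, for each $i$ there is a set $\mathcal M_i$ with $|\mathcal M_i|\le\beta$ and

$$v_i:=V(\mathcal M_i,\mathcal A_i)>V(\mathcal M_i,\mathcal A_j)\quad\text{for all }j\ne i.$$

Order the family so that $v_1\ge\dots\ge v_\ell$, and put $\mathcal D_i=\mathcal S(\mathcal A_i)\setminus\mathcal M_i$. If $i<j$ and $\mathcal D_i\cap\mathcal M_j=\emptyset$, then (6) gives $V(\mathcal M_j,\mathcal A_i)\ge v_i\ge v_j$. This contradicts the choice of $\mathcal M_j$. The set-pair inequality therefore bounds $\ell$.

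Consider a monitor that lies outside the alarm sets of all members of all the $\mathcal F_k$. By (8) and Lemma 1(c), removing it changes no payoff, and it saves a positive cost. This completes (i).

Part (ii) is proved in Section V-B. Part (iii) follows from Lemma 2, because each visit starts at most $n_ar$ further visits and the depth is at most $\beta$. ∎

### A.2. Proof of Theorem 2

*Step 1: a majorant.* Put $L_W=WLW^{-1}=d(I-\Pi)$. The Perron root $\pi$ of $\Pi$ satisfies $1/(1-\pi)\le d\|L_W^{-1}\|\le\chi$. Hence $\pi<1-\mu/d$, and the series

$$\bar H=\sum_{j\ge0}\frac{d^j}{(d-\mu)^{j+1}}\Pi^jD=(L_W-\mu I)^{-1}D=(I-\mu L_W^{-1})^{-1}H$$

converges. Since $\|\mu L_W^{-1}\|\le1/2$,

$$\|\bar Hv\|\le2\|Hv\|\quad\text{for all }v.\tag{14}$$

Comparing the series term by term gives, for every positive integer $J$,

$$|H(\mathrm i\omega)-H^J(\mathrm i\omega)|\le(1-\mu/d)^J\bar H\le e^{-J/(2\chi)}\bar H.\tag{15}$$

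*Step 2: Laguerre truncation.* With $s=\lambda(1+z)/(1-z)$,

$$\frac1{s+d}=\frac{1-z}{(d+\lambda)-(d-\lambda)z}.\tag{16}$$

Note that $\mu<\lambda<d$, and put $\Omega=(\lambda+\mu)/(\lambda-\mu)$. The pole of (16) is larger than $\Omega$, because $\lambda^2>\mu d$. The Möbius map (16) has real coefficients and sends $z=\mp\Omega$ to $\pm1/(d-\mu)$. It therefore maps the disk $|z|\le\Omega$ onto the disk of radius $1/(d-\mu)$ centered at zero.

It follows that $|H^J|\le\bar H$ for $|z|\le\Omega$. Cauchy's estimate gives $|F_k|\le\Omega^{-k}\bar H$. Also, $\ln\Omega\ge2\mu/\lambda=2/\sqrt{4\chi-1}\ge\chi^{-1/2}$, so

$$\sum_{k>n}\Omega^{-k}=\frac{\Omega^{-n}}{\Omega-1}\le\sqrt\chi\,e^{-n/\sqrt\chi}.$$

For $s=\mathrm i\omega$, we have $|z|=1$. By (15) and the choice of $J$ and $n$,

$$\Big|H(\mathrm i\omega)-\sum_{k=0}^nF_kz^k\Big|\le\frac\eta{2\nu}\bar H.$$

Let $Z$ be the all-pass filter $(s-\lambda)/(s+\lambda)$, which is an isometry of $\mathcal L_2[0,\infty)$. Put $\tilde p=\sum_{k=0}^nF_kB_{\mathcal A}Z^ku$, and write $V=V(\mathcal M,\mathcal A)$. For every admissible $u$,

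$$\|p-\tilde p\|\le\frac\eta{2\nu}\|\bar H\mathbf 1_{\mathcal A}\|\le\frac\eta\nu\|h(\mathcal A)\|\le\eta\min\{1,\|h(\mathcal A)\|\}\le\eta\min\{1,\sqrt V\}.\tag{17}$$

The four steps use, in order, the argument of Lemma 1(a), inequality (14), the bound $\nu\ge\max\{1,\|h(\mathcal A)\|\}$, and Lemma 1(b).

*Step 3: the truncated problem equals (9).* Let $V'$ be the supremum of $\|\tilde p\|^2$ over admissible $u$ with $\|\tilde p_m\|\le b_m$ for all $m\in\mathcal M$. For such $u$, the Gram matrix $X_{(k,a),(l,b)}=\langle Z^ku_a,Z^lu_b\rangle$ is positive semidefinite and block Toeplitz. It satisfies $\|\tilde p_i\|^2=(\Phi X\Phi^\top)_{ii}$. Hence $V'\le\tilde V$.

The converse follows the classical argument for trigonometric moments. Write a feasible $X$ as the Gram matrix of vectors $g_{k,a}\in\mathbb R^\ell$. By the Toeplitz property, the map $g_{k,a}\mapsto g_{k+1,a}$, $k<n$, preserves inner products. It extends to an orthogonal matrix $O$, so that $g_{k,a}=O^kg_{0,a}$.

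Let $\psi_i=Z^i\psi_0$, with $\psi_0(t)=\sqrt{2\lambda}\,e^{-\lambda t}$, be the orthonormal Laguerre functions. For an integer $T>n$, put

$$u_a=T^{-1/2}\sum_{c=1}^\ell\sum_{i=0}^{T-1}(O^{-i}g_{0,a})_c\,\psi_{i+2cT}.$$

Shifts by at most $n$ do not mix different values of $c$. Therefore

$$\langle Z^ku_a,Z^lu_b\rangle=\Big(1-\frac{|k-l|}T\Big)X_{(k,a),(l,b)}.$$

These attacks are admissible. Since $b_m>0$, they meet the monitor constraints after scaling by factors that tend to one as $T\to\infty$. Thus $V'=\tilde V$.

*Step 4: comparison.* By (17) and $b_m\ge1$, dividing by $1+\eta$ turns a feasible attack for either of $V$ and $V'$ into a feasible attack for the other. Using (17) again for the objective gives

$$\frac{1-\eta}{1+\eta}\sqrt V\le\sqrt{\tilde V}\le(1+2\eta)\sqrt V.$$

Hence $q\le V$, and

$$\ln(V/q)\le2\Big(3\eta+\frac\eta{1-\eta}\Big)\le0.51\,\varepsilon.$$

Since $\ln(1+\varepsilon)\ge0.69\,\varepsilon$ on $(0,1]$, this proves (10). The same estimate shows that (10) still holds if $\tilde V$ is replaced by the value of a feasible point that is within a factor $1+\varepsilon/10$ of optimal.

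*Step 5: cost.* The vectors $\Pi^jDe_a$, for $j<J$ and $a\in\mathcal A$, take $O(\alpha J|\mathcal E|)$ operations. The first $n+1$ Taylor coefficients of the powers of (16) take $O(Jn)$ operations, by a linear recurrence. Forming $\Phi$ takes $O(N\alpha Jn)$ operations, and forming the matrices in (9) takes $O(N\alpha^2n^2)$. Since $n=O(J)$, the stated bound follows.

We have $\|F_kB_{\mathcal A}\|_{\mathrm F}\le\|\bar H\mathbf 1_{\mathcal A}\|\le2\nu$. The feasible set of (9) thus contains every block Toeplitz $X$ with $0\preceq X\preceq I/(4(n+1)\nu^2)$. Every feasible $X$ has trace at most $\alpha(n+1)$ and a nonnegative objective value.

Consider a convex body of dimension $\ell$ that contains a ball of radius $R_0$ and lies in a given ball of radius $R_1$. The ellipsoid method finds a feasible point whose objective gap is at most $\varepsilon'$ times the range of the objective in $O(\ell^2\log(2R_1/(R_0\varepsilon')))$ steps [15, Ch. 5]. Here $\ell\le\alpha^2(n+1)$, the logarithm is $O(n)$ for $\varepsilon'=\varepsilon/20$, and separation takes polynomially many operations by symmetric Gaussian elimination. This proves the last claim. ∎

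### A.3. Proof of Lemma 3

By (14) and (15), $0\le\hat H\le H$ and $\|H-\hat H\|\le\xi/(8\sqrt\rho)$. The matrix $K'=\hat H^\top\hat H$ therefore satisfies $\|K'\|\le\rho$ and $0\le K_{ab}-K'_{ab}\le\xi/4$. Moreover,

$$\hat H=\frac1d\begin{bmatrix}I&0\end{bmatrix}\begin{bmatrix}\Pi&I\\0&I\end{bmatrix}^{J'}\begin{bmatrix}0\\D\end{bmatrix}.$$

Thus $K'$ is a product of $O(J')$ nonnegative matrices, each with $O(|\mathcal E|)$ nonzero entries.

*Balancing.* The row sums of $K'$ may grow with $N$, so we first rescale it as in the Schur test. Put $i_0=\lceil\log_2N\rceil$ and

$$v=\sum_{i=0}^{i_0-1}\Big(\frac{K'}{2\rho}\Big)^i\mathbf 1\ \ge\mathbf 1.$$

Computing $v$ takes $O(J'|\mathcal E|\log N)$ operations. Since $\|(K'/(2\rho))^{i_0}\mathbf 1\|\le1$,

$$\frac{K'}{2\rho}v=v-\mathbf 1+\Big(\frac{K'}{2\rho}\Big)^{i_0}\mathbf 1\le v.$$

Hence $Y=\operatorname{diag}(v)^{-1}K'\operatorname{diag}(v)$ has row sums at most $2\rho$, and $K'_{ab}=\sqrt{Y_{ab}Y_{ba}}$. Write $Y=Y_\ell\cdots Y_1$ with $\ell=O(J')$ sparse nonnegative factors.

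*Rounding.* This step adapts the method of [12]. Let $\tau=\xi^2/(128\rho^2\ell)$, and compute the row sums $s^{(i)}=Y_i\cdots Y_1\mathbf 1$. Start from the identity matrix. At step $i$, multiply on the left by $Y_i$, and then delete from each row $a$ all entries that are at most $\tau s^{(i)}_a$.

The computed matrix stays entrywise below the exact product. Each row therefore retains at most $1/\tau$ entries, and each step takes $O(|\mathcal E|/\tau)$ operations. After step $i$, the error in each entry of row $a$ is at most $i\tau s_a^{(i)}$. Indeed, by induction the inherited error is at most

$$\sum_c(Y_i)_{ac}\,(i-1)\tau s^{(i-1)}_c=(i-1)\tau s_a^{(i)},$$

and deletion adds at most $\tau s^{(i)}_a$.

The result $\hat Y\ge0$ thus satisfies $0\le Y_{ab}-\hat Y_{ab}\le2\rho\ell\tau$. Since the entries of $Y$ are at most $2\rho$,

$$0\le K'_{ab}-\sqrt{\hat Y_{ab}\hat Y_{ba}}\le\sqrt{Y_{ab}Y_{ba}-\hat Y_{ab}\hat Y_{ba}}\le\sqrt{8\rho^2\ell\tau}=\xi/4.$$

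Set $\hat K_{ab}=\sqrt{\hat Y_{ab}\hat Y_{ba}}$ if this number is at least $\xi/2$, and $\hat K_{ab}=0$ otherwise. Then $0\le K_{ab}-\hat K_{ab}\le\xi$. Every row of $K$ has norm at most $\rho$, so it has at most $4\rho^2/\xi^2$ entries of size at least $\xi/2$. The total cost is $O(J'|\mathcal E|\log N+\ell|\mathcal E|/\tau)$. ∎

### A.4. Proof of Theorem 3

Apply Lemma 3 with $\xi=\varepsilon/(40\alpha^4)$.

Suppose first that $\hat K_{aa}\le1/(2\alpha^2)$ for all $a$. Then $K_{aa}\le\alpha^{-2}$, so $\|h(\mathcal A)\|\le1$ whenever $|\mathcal A|\le\alpha$. All the relevant alarm sets are empty. The algorithm returns the empty set, which is optimal.

Otherwise, Lemma 1(b) gives

$$Q(\mathcal M|\alpha_k)\ge\frac1{2\alpha^2}\quad\text{for all }\mathcal M\text{ and }k.\tag{18}$$

List the clusters by growing them one adjacent node at a time, and sort them by size and score. There are at most $\alpha N(\alpha\Delta)^\alpha$ of them, so this takes $(2\alpha\rho/\varepsilon)^{O(\alpha)}N\log N$ operations.

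Now run Algorithm 1 with the following responses. At a set $\mathcal M$, assess every candidate of type $k$ by Theorem 2, with tolerance $\varepsilon/3$. Let $q_k$ be the largest number obtained, and let $\mathcal A_k$ be the corresponding candidate. Then $q_k\le V(\mathcal M,\mathcal A_k)$. By (10), (11) and (18),

$$\frac{Q(\mathcal M|\alpha_k)}{q_k}\le\frac{(1+\varepsilon/3)(1+4\alpha\xi)^2}{1-2\alpha^4\xi}\le\exp\Big(\frac\varepsilon3+\frac\varepsilon5+\frac\varepsilon{19}\Big)\le1+\varepsilon.$$

Put $\mathcal S_k=\{i:(\hat H\mathbf 1_{\mathcal A_k})_i>1/2\}$. This set contains $\mathcal S(\mathcal A_k)$, because $\|(H-\hat H)\mathbf 1_{\mathcal A_k}\|\le\xi\sqrt\alpha\le1/2$ and $b_i\ge1$. We have constructed a $(1+\varepsilon)$-response, so Lemma 2 gives the guarantee.

It remains to count operations. Since $\|\hat H\mathbf 1_{\mathcal A_k}\|^2\le\alpha\rho$, we have $|\mathcal S_k|\le4\alpha\rho$. There are therefore at most $2(4\alpha^2\rho)^\beta$ visits. Each visit does the following.

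- It computes $\mathcal N$ and the sets $\mathcal S_k$ with $O((\alpha+\beta)J'|\mathcal E|)$ operations.
- It scans the cluster list once.
- It assesses $(2\alpha\beta\rho/\varepsilon)^{O(\alpha)}$ candidates, by Lemma 4.

By Theorem 2, each assessment takes $(2\alpha\beta\rho\chi/\varepsilon)^{O(1)}|\mathcal E|$ operations. Adding the cost of Lemma 3 gives the stated bounds. ∎

### A.5. Proof of Theorem 4

Under ETH, neither Clique nor Dominating Set with solution size $k$ can be decided in time $g(k)N^{o(k)}$ for any computable $g$ [14], [8, Ch. 14]. Components can be treated separately, so this remains true for connected graphs. We use the construction (13) with $W=I$, for which $\chi=2$ satisfies (4).

(i) Given a connected graph, take $t=(32N^2)^{-2}$, $\delta_i=t^3$, $\kappa_i=1/(16N)$ and $\alpha=1$. Then $\rho=2t^{-3}$ satisfies (4) and is polynomial in $N$.

By Lemma 5, a dominating set has cost at most $1/8$. Any other set misses $\mathcal S(\{a\})$ for some $a$, so its cost is at least $\|L^{-1}e_a\|^2\ge1$. A feasible set of cost at most $2R$ is therefore dominating exactly when the graph has a dominating set of size at most $\beta$.

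(ii) Given a connected graph and $\alpha\ge3$, attach a new complete graph on $\alpha$ nodes by a single edge. Let $o$ be one of the new nodes, and let $N$ be the total number of nodes. Take

$$t=\frac1{8N^3},\qquad\delta_o=\frac14,\qquad\delta_i=4\ \ (i\ne o),\qquad\kappa_i=2t,\qquad\beta=1.$$

Then $\rho=6\ge4(8/7)^2$ satisfies (4). We have $\mathcal S(\mathcal A)=\{o\}$ if $o\in\mathcal A$, and $\mathcal S(\mathcal A)=\emptyset$ otherwise.

Let $e(\mathcal A)$ be the number of edges inside $\mathcal A$. In the expansion $L^{-2}=\sum_j(j+1)t^j\bar A^j$, the terms $j\ge2$ are nonnegative and have total norm at most $4t^2N^2$. For $|\mathcal A|=\alpha$, this gives

$$0\le V(\emptyset,\mathcal A)-\alpha-4t\,e(\mathcal A)\le4t^2N^3=t/2.$$

Put $c=\alpha+4t\binom\alpha2$. Then $c\le U(\emptyset)\le c+t/2$, and $U(\{m\})=U(\emptyset)+2t$ for $m\ne o$. We distinguish two cases.

- The original graph has an $\alpha$-clique. Attacking it cannot alarm $o$, so $U(\{o\})\ge c+2t$. The optimal set is empty.
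- The original graph has no $\alpha$-clique. Every $\mathcal A$ that avoids $o$ then lacks an edge, so $V(\{o\},\mathcal A)\le c-7t/2$. If $o\in\mathcal A$, the static response at $o$ is at least one, while stealthiness forces $\|x_o\|^2\le1/4$. Lemma 1(a) gives $V(\{o\},\mathcal A)\le V(\emptyset,\mathcal A)-3/4\le c-7t/2$. Hence $U(\{o\})\le c-3t/2$, and the optimal set is $\{o\}$.

In both cases, every other feasible set costs at least $R+3t/2$. Since $R\le2N$, a $(1+\varepsilon)$-optimal set with $\varepsilon=t/(2N)=1/(16N^4)$ is optimal, and so it decides Clique. As $1/\varepsilon$ is polynomial in $N$, the claim follows. ∎
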